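# MULTIOBJECTIVE OPTIMIZATION WITH DEGENERATE EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive necessary optimality conditions for multiobjective problems constrained by subdifferential generalized equations with strongly amenable potentials, without any second-order qualification condition. The decision variables are finite-dimensional, the data are Lipschitzian (strictly so for the cost), and the preference on an Asplund cost space satisfies the usual satiation, transitivity, and normal compactness requirements. If the second-order qualification condition fails in $k$ dimensions, the adjoint equation holds for one lower-level multiplier and a convex combination of $k+1$ terms, built from basic subgradients and a limiting form of the second-order subdifferential. For fully amenable potentials the ordinary second-order subdifferential and $\max\{k,1\}$ terms suffice, so the known conditions survive unchanged for $k=1$. They can fail for $k=2$, and in general more than $\lfloor k/4\rfloor$ terms are needed. The proofs rest on a new variational principle with fixed-point constraints.

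**Key words.** multiobjective optimization – equilibrium constraints – amenable functions – second-order subdifferentials – degeneracy – necessary optimality conditions

**Mathematics Subject Classification (2020):** 90C29, 90C33, 90C46, 49J52, 49J53

## 1 Introduction

We study multiobjective optimization problems with equilibrium constraints (MOPECs) of the form

$$\text{minimize } f(x,y)\text{ with respect to }\prec\quad\text{subject to}\quad 0\in q(x,y)+\partial(\psi\circ g)(y).\tag{1.1}$$

Here $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $\prec$ is a preference on the cost space $Z$. The potential is *strongly amenable*: $\psi\colon\mathbb R^l\to(-\infty,\infty]$ is convex and lower semicontinuous, $g$ is $C^2$, and the first-order qualification condition (2.1) holds. It is *fully amenable* if $\psi$ is also piecewise linear-quadratic (PLQ).

Such generalized equations, which originate with Robinson [15], describe variational inequalities and stationary points of nonlinear and conic lower-level programs. We allow $n=0$, in which case the subdifferential is taken in all the variables. A constraint $0\in q+\partial_y(\psi\circ g)(x,y)$, with the first-order qualification condition holding in $y$, is covered by writing it as $0\in(-p,q)+\partial(\psi\circ g)(x,y)$ with a new parameter $p$.

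Given a local optimal solution $(\bar x,\bar y)$, put

$$\bar w:=g(\bar y),\quad A:=\nabla g(\bar y),\quad H(v):=\nabla^2\langle v,g\rangle(\bar y),\quad M:=\{v\in\partial\psi(\bar w)\mid A^*v=-q(\bar x,\bar y)\}.$$

Mordukhovich's conditions [11, Theorem 4.2 and the remark after it] provide $v\in M$ and $(z^*,u)\ne0$, with $z^*$ normal to the preference, such that

$$0\in\partial\langle z^*,f\rangle(\bar x,\bar y)+\partial\langle u,q\rangle(\bar x,\bar y)+\{0\}\times\big[H(v)u+A^*\partial^2\psi(\bar w,v)(Au)\big].\tag{1.2}$$

They require the *second-order qualification condition*

$$\partial^2\psi(\bar w,v)(0)\cap\ker A^*=\{0\}\quad\text{for all }v\in M.\tag{1.3}$$

The Fredholm qualification condition of [11] serves only to exclude $z^*=0$, whereas without (1.3) the argument gives no conclusion. Condition (1.3) is restrictive. It forces $M$ to be a singleton, and for inequality constraints it means linear independence of the active gradients [13].

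Several substitutes for (1.3) are known. Mordukhovich and Outrata [12] and Henrion, Outrata, and Surowiec [7] use calmness of auxiliary systems. Adam, Henrion, and Outrata [1] show that calmness assumptions change substantially when lower-level multipliers become variables. Gfrerer and Outrata [3] use 2-regularity. Gfrerer and Ye [4] obtain sharp conditions, not contained in ours, for smooth scalar problems with inequality constraints under 2-nondegeneracy. All these results place an additional assumption on the lower level.

Our goal is to find what holds when (1.3) is simply dropped. We measure its failure by the *defect* $k$, the least number of columns to be appended to $A$ in order to restore it. Under the remaining assumptions of [11], listed as (H1) and (H2) below, we prove the following.

- For every strongly amenable potential, (1.2) holds after taking a convex combination of $k+1$ terms that share the same $v$ and $u$. The term $A^*\partial^2\psi(\bar w,v)(Au)$ is replaced here by a limiting version, and this replacement cannot be avoided.
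- For fully amenable potentials no replacement is needed, and $\max\{k,1\}$ terms suffice. In particular, (1.2) itself holds when $k\le1$.
- For $k=2$, (1.2) can fail even with a fully amenable potential and linear $f$ and $q$. For $k=4j$, combinations of $j$ terms can fail.

These results do not follow from the second-order chain rule used in [11], which is already false for $k=1$. Instead we freeze $k$ components of the multiplier by a partial augmented Lagrangian, in the spirit of Rockafellar [16], and recover feasibility by a fixed-point argument.

Fixed-point proofs of multiplier rules are classical (see Halkin [5]), and Harder [6] used the Poincaré–Miranda theorem for complementarity constraints. Bressan [2] showed that topological and variational multiplier rules cannot be mixed freely. Our variational principle mixes them at the price of a limited convexification. Its general-position argument is related to the Morse index estimates of Lazer and Solimini [9].

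Section 2 collects the tools, and Section 3 proves the variational principle. Section 4 contains the optimality conditions, and Section 5 examines their sharpness. We write $\mathbb B$ for the closed unit ball, $t^+:=\max\{t,0\}$, and $\operatorname{co}_\nu S$ for the set of convex combinations of at most $\nu$ points of $S$.

## 2 Tools of Variational Analysis

The symbols $\widehat N$ and $\widehat\partial$ stand for Fréchet normals and subgradients, while $N$, $\partial$, and $D^*$ stand for the basic (limiting) normal cone, subdifferential, and coderivative [10, 17]. The *second-order subdifferential* is defined by

$$\eta\in\partial^2\psi(w,v)(\beta)\iff(\eta,-\beta)\in N\big((w,v);\operatorname{gph}\partial\psi\big).$$

We use the following finite-dimensional facts.

**(F1)** Basic normal cone mappings of closed sets and basic subdifferentials of locally Lipschitzian functions have closed graphs. For locally Lipschitzian data, the subdifferential of a sum lies in the sum of the subdifferentials, and
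$$\partial(\phi\circ F)(\omega)\subset\bigcup_{b\in\partial\phi(F(\omega))}\partial\langle b,F\rangle(\omega).$$
Moreover, every subgradient of $\phi(\cdot,\lambda)$ at $\omega$ belongs to
$$\partial_\omega\phi(\omega,\lambda):=\{\gamma\mid(\gamma,\pi)\in\partial\phi(\omega,\lambda)\text{ for some }\pi\}.$$
See [17, 10.9, 10.11, 10.49].

**(F2)** Let $F$ be $C^1$ and $\Omega$ closed. Then $N(\omega;F^{-1}(\Omega))\subset\nabla F(\omega)^*N(F(\omega);\Omega)$, provided that $\nabla F(\omega)^*$ annihilates no nonzero normal. Likewise $\partial(\psi\circ F)(\omega)=\nabla F(\omega)^*\partial\psi(F(\omega))$, provided that it annihilates no nonzero normal to $\operatorname{dom}\psi$ [17, 6.14, 10.6].

**(F3)** If $\eta\in\partial^2\psi(w,v)(\beta)$, then $\langle\eta,\beta\rangle\ge0$ [14, Theorem 2.1].

**(F4)** If $\psi$ is PLQ, then so is its conjugate, and $\operatorname{gph}\partial\psi$ is a finite union of polyhedra [17, 11.14, 12.30]. Hence every set $\operatorname{gph}\partial^2\psi(w,v)$ is a union of members of one finite family of convex polyhedral cones.

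Let $\bar z:=f(\bar x,\bar y)$ and $\mathcal L(z):=\{z'\mid z'\prec z\}$. A feasible pair $(\bar x,\bar y)$ is a *local optimal solution* if no nearby feasible pair satisfies $f(x,y)\prec\bar z$. The *extended normal cone* $N_+:=N_+(\bar z;\operatorname{cl}\mathcal L(\bar z))$ consists of the weak$^*$ limits of sequences $z_j^*\in\widehat N(z_j';\operatorname{cl}\mathcal L(z_j))$ with $z_j,z_j'\to\bar z$. The mapping $\operatorname{cl}\mathcal L$ is *imagely sequentially normally compact* (ISNC) if every such sequence with weak$^*$ limit zero converges in norm.

Our standing assumptions are those of [11], with preferences as in Zhu [18].

**(H1)** The space $Z$ is Asplund and $\operatorname{cl}\mathcal L$ is ISNC. For all $z,z',z''$ near $\bar z$ we have $z\in\operatorname{cl}\mathcal L(z)$, and $z''\prec z$ whenever $z''\in\operatorname{cl}\mathcal L(z')$ and $z'\prec z$. The mapping $f$ is strictly Lipschitzian at $(\bar x,\bar y)$.

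**(H2)** The mapping $q$ is locally Lipschitzian, $g$ is $C^2$, $\psi$ is convex and lower semicontinuous, $(\bar x,\bar y)$ is feasible, and
$$N(\bar w;\operatorname{dom}\psi)\cap\ker A^*=\{0\}.\tag{2.1}$$

We use the strict Lipschitz property only through local Lipschitz continuity and the formula $D^*f(\bar x,\bar y)(z^*)=\partial\langle z^*,f\rangle(\bar x,\bar y)$ [10, Theorem 3.28]. If $\dim Z<\infty$, it reduces to local Lipschitz continuity and ISNC is automatic. Under (H2) the set $M$ is nonempty, convex, and compact.

**Definition 2.1 (defect).** The *defect* is the least $k\ge0$ for which some $l\times k$ matrix $B$ satisfies
$$\partial^2\psi(\bar w,v)(0)\cap\ker A^*\cap\ker B^*=\{0\}\quad\text{for all }v\in M.\tag{2.2}$$

We fix such a matrix $B$. Clearly $k\le\dim\ker A^*$, and $k=0$ means (1.3). For inequality constraints, $k$ is at most the number of active constraints minus the rank of their gradients.

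**Definition 2.2 (limiting pullback).** We write $\zeta\in\partial_A^2\psi(\bar w,v)(u)$ if there are $(w_j,v_j,\beta_j)\to(\bar w,v,Au)$ and $\eta_j\in\partial^2\psi(w_j,v_j)(\beta_j)$ such that
$$A^*\eta_j\to\zeta\quad\text{and}\quad\limsup_j\,\langle\eta_j,\beta_j\rangle\le\langle\zeta,u\rangle.$$

This construction depends on $g$ only through $\bar w$ and $A$. By (F3), its elements satisfy $\langle\zeta,u\rangle\ge0$.

**Proposition 2.3 (properties of the defect and the pullback).**

(i) *The mapping $B^*$ is injective on $M$. In particular, $\dim M\le k$.*

(ii) *There is $C$ such that, for $(y,w)$ near $(\bar y,\bar w)$, $v$ near $M$, and $\eta\in\partial^2\psi(w,v)(\beta)$,*
$$\|\eta\|\le C\big(\|\beta\|+\|\nabla g(y)^*\eta\|+\|B^*\eta\|\big).\tag{2.3}$$

(iii) *If $k=0$ or $\psi$ is PLQ, then $\partial_A^2\psi(\bar w,v)(u)=A^*\partial^2\psi(\bar w,v)(Au)$ for $v\in M$.*

**Proof.** (i) Let $v\pm\eta\in M$. Monotonicity gives $|\langle\eta,w'-\bar w\rangle|\le\langle v'-v,w'-\bar w\rangle$ for all $(w',v')\in\operatorname{gph}\partial\psi$. Thus $(\eta,0)$ is a Fréchet normal at $(\bar w,v)$. Since $A^*\eta=0$, condition (2.2) shows that $B^*\eta=0$ only for $\eta=0$.

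(ii) Otherwise we normalize $\eta$ along a violating sequence and pass to the limit, contradicting (2.2).

(iii) Constant sequences give "$\supset$". If $k=0$, the vectors $\eta_j$ in Definition 2.2 are bounded by (2.3), and "$\subset$" follows. If $\psi$ is PLQ, then along a subsequence $(\beta_j,\eta_j)\in P\subset\operatorname{gph}\partial^2\psi(w_j,v_j)$ for one polyhedral cone $P$. By (F1), $P\subset\operatorname{gph}\partial^2\psi(\bar w,v)$. The image of $P$ under $(\beta,\eta)\mapsto(\beta,A^*\eta)$ is closed and therefore contains $(Au,\zeta)$. △

**Lemma 2.4 (distances to level sets).** *Let $z_j\to\bar z$, $\chi_j\to(\bar x,\bar y)$, and $d_j:=\operatorname{dist}(f(\cdot);\operatorname{cl}\mathcal L(z_j))$. If $d_j(\chi_j)>0$ and $\partial d_j(\chi_j)\ni\gamma_j\to\gamma$, then $\gamma\in\partial\langle z^*,f\rangle(\bar x,\bar y)$ for some $z^*\in N_+\setminus\{0\}$.*

**Proof.** We may assume that $\gamma_j\in\widehat\partial d_j(\chi_j)$. Restrict $\chi$ to a small closed ball about $\chi_j$ on which $d_j>0$. The convex function
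$$(\chi,z,z')\mapsto\|z-z'\|-\langle\gamma_j,\chi-\chi_j\rangle+j^{-1}\|\chi-\chi_j\|$$
then has infimum $d_j(\chi_j)$ on $\operatorname{gph}f\times\operatorname{cl}\mathcal L(z_j)$, and this infimum is approached with $\chi=\chi_j$.

Apply Ekeland's principle and the fuzzy sum rule [10, Theorem 2.33]. As $z\ne z'$, they give a unit vector $e_j^*\in Z^*$ and a Fréchet normal to this product set within $O(1/j)$ of $(\gamma_j,-e_j^*,e_j^*)$. The base points tend to $(\bar x,\bar y,\bar z,\bar z)$ because $d_j(\chi_j)\to0$.

Since $Z$ is Asplund, a subsequence of $e_j^*$ converges weak$^*$ to some $z^*\in N_+$, and $z^*\ne0$ by ISNC. Finally, $\gamma\in D^*f(\bar x,\bar y)(z^*)=\partial\langle z^*,f\rangle(\bar x,\bar y)$. △

## 3 A Variational Principle with Fixed-Point Constraints

The next theorem concerns a function known to be positive only at the fixed points of a continuous mapping. That mapping does not appear in the conclusion, which records only its number of components.

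**Theorem 3.1 (variational principle with fixed-point constraints).** *Let $\nu\ge1$, $Q:=[0,1]^\nu$, $\varepsilon,c,\ell>0$, and $r\ge4(1+8/c)e^{8\ell/c}\varepsilon$. Let $\theta\ge0$ be Lipschitzian on a neighborhood of $r\mathbb B\times Q\subset\mathbb R^d\times\mathbb R^\nu$, and let $V\colon r\mathbb B\times Q\to Q$ be continuous. Write $\lambda=(\lambda',s)$ with $s\in[0,1]$, and assume on $r\mathbb B\times Q$ that:*

(a) $\theta(0,\lambda)\le\varepsilon$;

(b) $|\theta(\omega,\lambda',s)-\theta(\omega,\lambda',\tilde s)|\le\ell(\varepsilon+\|\omega\|)|s-\tilde s|$;

(c) *$\theta(\omega,\lambda)>0$ whenever $V(\omega,\lambda)=\lambda$.*

*Then some $(\omega,\lambda)\in r\mathbb B\times Q$ satisfies*
$$\theta(\omega,\lambda)>0\quad\text{and}\quad\operatorname{dist}\big(0;\operatorname{co}_\nu\partial_\omega\theta(\omega,\lambda)\big)\le c.$$

**Proof.** Suppose not. Choose $\tau\in(0,\varepsilon]$ such that $\theta>5\tau$ on the compact set where $V(\omega,\lambda)=\lambda$.

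*Step 1: approximation by a minimum of quadratics.* For $\mu>0$ and a compact set $F\subset r\mathbb B$, put
$$\Theta(\omega,\lambda):=\min_{a\in F}\Big\{\theta(a,\lambda)+\frac{\|\omega-a\|^2}{2\mu}\Big\}.$$
Call the minimizers *active*, and let $G(\omega,\lambda)$ consist of the vectors $(\omega-a)/\mu$ with $a$ active. We claim that $\mu$ and a finite $F$ can be chosen so that $\kappa:=\mu c^2/4\le\tau/2$ and, on $\frac r2\mathbb B\times Q$,
$$|\Theta-\theta|<\tau,\qquad\|a-\omega\|<\varepsilon\text{ for active }a,\qquad\operatorname{dist}(0;\operatorname{co}_\nu G)>c\text{ where }\theta\ge\tau.\tag{3.1}$$

First take $F=r\mathbb B$. Then $\|a-\omega\|=O(\mu)$ and $|\Theta-\theta|=O(\mu)$. Active points are interior for small $\mu$, so $(\omega-a)/\mu\in\partial_\omega\theta(a,\lambda)$ by (F1). If the last property in (3.1) failed along some sequence $\mu\downarrow0$, a cluster point would satisfy the conclusion of the theorem. Hence (3.1) holds for a small $\mu$, which we fix.

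Now replace $r\mathbb B$ by finite nets with mesh tending to zero. The functions $\Theta$ converge uniformly, and limits of active points are active for $r\mathbb B$. By compactness, (3.1) holds for a sufficiently fine net.

*Step 2: descent of a family.* Let $Q':=[0,1]^{\nu-1}$. For a continuous map $\omega\colon Q'\to\frac r2\mathbb B$, put
$$E(\omega,s):=\max\Big\{3\tau,\ \max_{\lambda'\in Q'}\Theta(\omega(\lambda'),\lambda',s)\Big\}.$$
Fix $s$ and assume that $\|\omega\|_\infty+8\kappa/c\le r/2$. We construct a homotopy from $\omega$ to a map $\omega^+$ that stays within $8\kappa/c$ of $\omega$, keeps $E\le E(\omega,s)+\kappa$, and ends with
$$E(\omega^+,s)\le\max\{3\tau,E(\omega,s)-\kappa\}.\tag{3.2}$$

Approximate $\omega$ uniformly by a Lipschitzian map $\tilde\omega$. Suppose that affinely independent points $a_0,\dots,a_\nu\in F$ are all active at $(\tilde\omega(\lambda')+b,\lambda',s)$. Equating their values gives
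$$\big(\langle b,a_i-a_0\rangle\big)_{i=1}^\nu=\phi(\lambda'),$$
where $\phi\colon Q'\to\mathbb R^\nu$ is Lipschitzian and independent of $b$. The set $\phi(Q')$ is null, and the left side is a surjective linear function of $b$. So this happens only for a null set of vectors $b$.

As $F$ is finite, we can thus choose $\hat\omega=\tilde\omega+b$ along which every active set has affine dimension at most $\nu-1$. We take it within $4\kappa/c$ of $\omega$, and so close that $\Theta$ rises by at most $\kappa$ on the linear homotopy from $\omega$. Carathéodory's theorem gives $\operatorname{co}G=\operatorname{co}_\nu G$ along $\hat\omega$.

Wherever $\Theta\ge2\tau$ along $\hat\omega$, separation and (3.1) yield a unit vector $e$ with $\langle e,\gamma\rangle>c$ for all $\gamma\in G$. The same vector works for nearby $\lambda'$. A partition of unity therefore gives a continuous $e\colon Q'\to\mathbb B$ with $\langle e,\gamma\rangle\ge0$ for all $\gamma\in G$, and with $\langle e,\gamma\rangle\ge c$ where $\Theta\ge2\tau$. For any $\gamma\in G$,
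$$\Theta(\hat\omega-te,\lambda)\le\Theta(\hat\omega,\lambda)-t\langle e,\gamma\rangle+\frac{t^2}{2\mu}.$$

Let $t$ run from $0$ to $\mu c=4\kappa/c$. Values that start at or above $2\tau$ never exceed their starting level and end at least $2\kappa$ lower. The other values stay below $2\tau+2\kappa\le3\tau$. This proves (3.2).

*Step 3: transport in $s$.* Start with $\omega\equiv0$ and $s=0$. By (a), after at most $2\varepsilon/\kappa$ applications of Step 2 we reach a map $\omega_0$ with $E(\omega_0,0)=3\tau$ and $\|\omega_0\|_\infty\le16\varepsilon/c$. Put
$$R_j:=2\varepsilon+\frac{16\varepsilon+8j\kappa}{c},\qquad s_0:=0,\qquad s_{j+1}:=\min\Big\{1,\ s_j+\frac{\kappa}{\ell R_j}\Big\}.$$
As long as $s_{j+1}<1$, we have $s_{j+1}-s_j\ge\frac c{8\ell}\log(R_{j+1}/R_j)$, and hence $R_{j+1}\le R_0e^{8\ell/c}\le r/2$. In particular, $s_j$ reaches $1$ after finitely many steps.

Suppose that $E(\omega_j,s_j)=3\tau$ and $\|\omega_j\|_\infty\le R_j-2\varepsilon$. Moving $s$ from $s_j$ to $s_{j+1}$ raises $E$ by at most $\kappa$, by (b) applied at the active points. If $s_{j+1}<1$, Step 2 then produces $\omega_{j+1}$ with the same two properties.

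Concatenating these motions gives continuous maps $\omega(\lambda',t)$ and $s(t)$ for $t\in[0,1]$, with $s(0)=0$ and $s(1)=1$. Along them $\Theta\le3\tau+2\kappa\le4\tau$, and so $\theta<5\tau$.

*Step 4: a fixed point.* With $\lambda=(\lambda',s(t))$, consider
$$(\lambda',t)\mapsto\lambda-V(\omega(\lambda',t),\lambda).$$
Its $i$th component is nonpositive where the $i$th variable equals $0$ and nonnegative where it equals $1$. By the Poincaré–Miranda theorem it has a zero. There $V=\lambda$ and $\theta<5\tau$, contrary to the choice of $\tau$. △

## 4 Necessary Conditions for MOPECs with Amenable Potentials

Throughout this section, fix any $\rho>1+\max_{v\in M}\|H(v)\|$ and put
$$\nu:=\begin{cases}\max\{k,1\}&\text{if }\psi\text{ is PLQ or }\dim M<k,\\ k+1&\text{otherwise.}\end{cases}$$

**Theorem 4.1 (necessary conditions without second-order qualification).** *Let $(\bar x,\bar y)$ be a local optimal solution to (1.1) under (H1) and (H2). Then there are $v\in M$, $u\in\mathbb R^m$, and, for $i=1,\dots,\nu$, elements $\alpha_i\ge0$, $a_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, $z_i^*\in N_+$ such that*
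$$\big(a_i,\rho(u-u_i)\big)\in\partial\langle z_i^*,f\rangle(\bar x,\bar y)+\partial\langle u,q\rangle(\bar x,\bar y)+\{0\}\times\big[H(v)u_i+\partial_A^2\psi(\bar w,v)(u_i)\big],\tag{4.1}$$
$$\sum_i\alpha_i=1,\qquad\sum_i\alpha_ia_i=0,\qquad\sum_i\alpha_iu_i=u.\tag{4.2}$$
*Either all the $z_i^*$ are nonzero, or all of them vanish and $u\ne0$. If $Z$ is Euclidean and the sets $\operatorname{cl}\mathcal L(z)$ are convex, the $z_i^*$ can be taken equal.*

Averaging (4.1) gives the adjoint equation
$$0\in\sum_{i=1}^\nu\alpha_i\Big[\partial\langle z_i^*,f\rangle(\bar x,\bar y)+\partial\langle u,q\rangle(\bar x,\bar y)+\{0\}\times\partial_A^2\psi(\bar w,v)(u_i)\Big]+\big(0,H(v)u\big).\tag{4.3}$$

For the proof, let $\bar p:=-q(\bar x,\bar y)$. Take an open ball $U$ about $\bar y$ and a bounded open set $W\supset M$ such that $\|\nabla^2\langle v,g\rangle(y)\|\le\rho-1$ on $\operatorname{cl}U\times W$. Take also an open ball $\Lambda\supset B^*M$ in $\mathbb R^k$. For $\mu>0$, consider the system
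$$v\in\partial\psi(w),\qquad w=g(y)+\mu B(\lambda-B^*v),\qquad h=\rho(y-\bar y)+\nabla g(y)^*v-\bar p\tag{4.4}$$
in the unknowns $(y,v)\in U\times W$. Below, $C$ denotes constants independent of $\mu$.

**Lemma 4.2 (freezing the multiplier).** *There is $\delta=\delta(\mu)\ge\mu$, tending to zero with $\mu$, such that the following hold for small $\mu$, $\|h\|<\sqrt\mu$, and $\lambda\in\Lambda$.*

(i) *System (4.4) is solvable. It determines $y=y(h,\lambda)$ and $B^*v$ uniquely, and their increments satisfy*
$$\|\Delta y\|^2+\mu\|B^*\Delta v\|^2\le\|\Delta h\|^2+\mu\|\Delta\lambda\|^2.$$

(ii) *Every solution satisfies $\operatorname{dist}(v;M)\le\delta$ and $\|y-\bar y\|\le\|h\|+C\sqrt{\mu\delta}$.*

(iii) *If $(-u,\pi)\in\partial\langle b,y(\cdot)\rangle(h,\lambda)$, then there are a solution $(y,v)$ and $\eta\in\partial^2\psi(w,v)(\beta)$ with*
$$\beta=\nabla g(y)u-\mu BB^*\eta,\qquad\pi=\mu B^*\eta,\qquad b+\rho u+\nabla^2\langle v,g\rangle(y)u+\nabla g(y)^*\eta=0,\tag{4.5}$$
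$$\|u\|+\|\beta\|+\|\nabla g(y)^*\eta\|+\sqrt\mu\,\|\eta\|\le C\|b\|.\tag{4.6}$$

(iv) *If $\psi$ is PLQ, then $y(h,\cdot)$ has Lipschitz constant at most $C(\|h\|+\sqrt{\mu\delta})$.*

**Proof.** (i), (ii) Minimize
$$\psi(g(y)+B\sigma)-\langle\lambda,\sigma\rangle+\frac{\|\sigma\|^2}{2\mu}+\frac\rho2\|y-\bar y\|^2-\langle\bar p+h,y-\bar y\rangle$$
over $\operatorname{cl}U\times\mathbb R^k$. The subgradient inequality for any $v_0\in M$ bounds this function from below by
$$\psi(\bar w)+\tfrac12\|y-\bar y\|^2+\tfrac1{2\mu}\|\sigma\|^2-\|h\|\,\|y-\bar y\|-C\|\sigma\|.$$
Its value at $(\bar y,0)$ is $\psi(\bar w)$. Hence a minimizer exists, with $\|y-\bar y\|=O(\sqrt\mu)$ and $\|\sigma\|=O(\mu)$.

Condition (2.1) persists nearby, so (F2) gives $v$ satisfying (4.4), with $\sigma=\mu(\lambda-B^*v)$. These $v$ stay bounded as $\mu\downarrow0$, since otherwise a limit of $v/\|v\|$ would violate (2.1). Their cluster points lie in $M$, so $v\in W$ for small $\mu$.

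For two solutions with the same $\mu$, the choice of $U$ and $W$ gives
$$\langle\Delta v,\Delta g\rangle\le\langle\Delta(\nabla g^*v),\Delta y\rangle+(\rho-1)\|\Delta y\|^2=\langle\Delta h,\Delta y\rangle-\|\Delta y\|^2.$$
Together with $\langle\Delta v,\Delta w\rangle\ge0$, this yields
$$\|\Delta y\|^2+\mu\|B^*\Delta v\|^2\le\langle\Delta h,\Delta y\rangle+\mu\langle\Delta\lambda,B^*\Delta v\rangle,\tag{4.7}$$
and (i) follows.

For $v_0\in M$, the pair $(\bar y,v_0)$ solves (4.4) with $h=0$ and $\lambda=B^*v_0$. Thus all solutions satisfy $\|y-\bar y\|\le C\sqrt\mu$. Closedness of $\operatorname{gph}\partial\psi$ then gives $\operatorname{dist}(v;M)\to0$ uniformly, which defines $\delta$. For $h=0$, apply (4.7) with $v_0$ nearest to $v$ to get $\|y-\bar y\|^2\le C\mu\delta$. Now (i) gives (ii).

(iii) Suppose first that $(-u,\pi)$ is a Fréchet subgradient. Let $\Xi$ be the set of triples $(y,v,\lambda)$ satisfying the first two relations in (4.4). Substituting the third relation for $h$ shows that
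$$\big(-\rho u-\nabla^2\langle v,g\rangle(y)u-b,\ -\nabla g(y)u,\ \pi\big)\in\widehat N\big((y,v,\lambda);\Xi\big).$$
Apply (F2), whose qualification condition follows from (2.3). The vector above then equals
$$(\nabla g(y)^*\eta,\ -\mu BB^*\eta-\beta,\ \mu B^*\eta)\quad\text{with }\eta\in\partial^2\psi(w,v)(\beta),$$
which is (4.5).

Pairing the last equation in (4.5) with $u$ and using (F3), we get
$$\|u\|^2+\mu\|B^*\eta\|^2\le\|b\|\,\|u\|.$$
Together with (4.5) and (2.3), this implies (4.6). These bounds allow us to pass to basic subgradients at fixed $\mu$.

(iv) Take $\|b\|=1$ in (iii). By (ii) and (4.6), $\|\beta\|+\|A^*\eta\|\le C$. Choose a cone $P$ from (F4) with $(\beta,\eta)\in P\subset\operatorname{gph}\partial^2\psi(w,v)$. Hoffman's error bound for linear systems gives $(0,\eta_0)\in P$ with $A^*\eta_0=0$ and $\|\eta-\eta_0\|\le C$.

Since $(\beta,\eta+t\eta_0)\in P$ for all $t\ge0$, fact (F3) implies $\langle\beta,\eta_0\rangle\ge0$. Therefore
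$$\mu\langle B^*\eta,B^*\eta_0\rangle\le\langle(\nabla g(y)-A)u,\eta_0\rangle\le C\|y-\bar y\|\,\|B^*\eta_0\|,$$
where we used (2.3) for $\eta_0$ at $\bar y$. It follows that $\|\pi\|=\mu\|B^*\eta\|\le C(\mu+\|y-\bar y\|)$. By (ii) and (F1), all subgradients of $\langle b,y(h,\cdot)\rangle$ on $\Lambda$ have norm at most $C(\|h\|+\sqrt{\mu\delta})$, which proves (iv). △

**Proof of Theorem 4.1.** For small $\mu$, choose $z_\mu\prec\bar z$ with $\|z_\mu-\bar z\|\le\sqrt{\mu\delta}$, and put $d_\mu:=\operatorname{dist}(f(\cdot);\operatorname{cl}\mathcal L(z_\mu))$. For $\omega=(x-\bar x,h)$ and $y=y(h,\lambda)$, define
$$\xi:=q(x,y)+\bar p+h-\rho(y-\bar y),\qquad\theta(\omega,\lambda):=\big(d_\mu(x,y)^2+\|\xi\|^2\big)^{1/2},\qquad V(\omega,\lambda):=B^*v.$$
Let $Q$ be the smallest coordinate box containing $B^*M+\|B\|\delta\,\mathbb B$. For small $\mu$ it lies in $\Lambda$, and $V$ takes its values in $Q$. We identify $Q$ affinely with the unit cube.

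By Lemma 4.2(ii), $\theta(0,\lambda)\le\varepsilon:=C\sqrt{\mu\delta}$. Put $r:=\sqrt\mu\,\delta^{1/4}$. Then
$$r/\varepsilon\to\infty,\qquad\|(x,y)-(\bar x,\bar y)\|=o(\sqrt\mu)\ \text{ uniformly for }\|\omega\|\le r.\tag{4.8}$$

Suppose that $V(\omega,\lambda)=\lambda$ and $\theta(\omega,\lambda)=0$. Then $v\in\partial\psi(g(y))$ and $q(x,y)+\nabla g(y)^*v=0$, so $(x,y)$ is feasible. Also $f(x,y)\in\operatorname{cl}\mathcal L(z_\mu)$, so $f(x,y)\prec\bar z$ by (H1). This contradicts optimality. Assumptions (a) and (c) of Theorem 3.1 therefore hold.

Assumption (b) holds with $\ell$ independent of $\mu$ in each of the following cases.

- If $\psi$ is PLQ and $k\ge1$, it follows from Lemma 4.2(iv).
- If $\dim M<k$, multiply $B$ at the outset by an orthogonal matrix so that the last coordinate is constant on $B^*M$. The last side of $Q$ then has length $O(\delta)$. By Lemma 4.2(i), the Lipschitz constant in the rescaled variable is $O(\sqrt\mu\,\delta)=O(\varepsilon)$.
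- In all the other cases $\nu=k+1$. Append to $\lambda$ a variable in $[0,1]$ on which nothing depends, and append to $V$ the component $0$.

By (4.8) and Theorem 3.1, along a sequence $\mu\downarrow0$ there are points $(\omega,\lambda)$ with $\theta>0$, vectors $\gamma_1,\dots,\gamma_\nu\in\partial_\omega\theta(\omega,\lambda)$, and convex weights $\alpha_i$ such that $\sum\alpha_i\gamma_i\to0$. At these points put
$$\sigma:=d_\mu(x,y)/\theta,\qquad u:=\xi/\theta,\qquad\text{so that }\sigma^2+\|u\|^2=1.$$
By (F1), $\gamma_i=(a_i,u-u_i)$, where
$$(a_i,b_i)\in\sigma\,\partial d_\mu(x,y)+\partial\langle u,q\rangle(x,y),\qquad(-u_i,\pi_i)\in\partial\langle b_i-\rho u,y(\cdot)\rangle(h,\lambda).$$
Lemma 4.2(iii) provides $\eta_i\in\partial^2\psi(w,v_i)(\beta_i)$ with
$$b_i+\nabla^2\langle v_i,g\rangle(y)u_i+\nabla g(y)^*\eta_i=\rho(u-u_i).\tag{4.9}$$

The quantities $\sigma,u,\alpha_i,a_i,b_i,u_i,v_i$, and $\nabla g(y)^*\eta_i$ are bounded. Pass to a subsequence along which they converge, and denote the limit of the last one by $\zeta_i$. This gives (4.2). The vectors $B^*v_i$ coincide by Lemma 4.2(i), so all the $v_i$ tend to one $v\in M$ by Proposition 2.3(i).

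By (4.5), (4.6), and (4.8),
$$(\nabla g(y)-A)^*\eta_i\to0,\qquad\beta_i-Au_i\to0,\qquad\langle\eta_i,\beta_i\rangle\le\langle\nabla g(y)^*\eta_i,u_i\rangle.$$
Hence $\zeta_i\in\partial_A^2\psi(\bar w,v)(u_i)$ in the limit.

If the limit of $\sigma$ is zero, then $\|u\|=1$ and (4.9) yields (4.1) with all $z_i^*=0$. Otherwise Lemma 2.4 applies for each $i$ and yields (4.1) with all $z_i^*\ne0$. Finally, the Euclidean distance to a closed convex set is $C^1$ outside that set. In the convex case we may therefore take every $z_i^*$ to be the limit of $\sigma$ times its gradient at $f(x,y)$. △

**Corollary 4.3 (defect at most one).** *Under the assumptions of Theorem 4.1, suppose that $k=0$, or that $k=1$ and $\psi$ is PLQ. Then (1.2) holds for some $v\in M$ and $0\ne(z^*,u)\in N_+\times\mathbb R^m$.*

**Proof.** Here $\nu=1$, so $a_1=0$ and $u_1=u$. Apply Proposition 2.3(iii). △

The case $k=0$ is the theorem of [11]. Adapting the terminology of that paper, we say that the *Fredholm qualification condition of order $\nu$* holds if (4.1) and (4.2), with $v\in M$ and all $z_i^*=0$, imply $u=0$.

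**Corollary 4.4 (qualified conditions and solvability).** *Assume (H2) and the Fredholm qualification condition of order $\nu$.*

(i) *If (H1) holds and $(\bar x,\bar y)$ is locally optimal, then all the $z_i^*$ in Theorem 4.1 are nonzero.*

(ii) *There is $K$ such that, for every small $p$, the inclusion $p\in q(x,y)+\partial(\psi\circ g)(y)$ has a solution within distance $K\|p\|$ of $(\bar x,\bar y)$.*

**Proof.** Assertion (i) is immediate. If (ii) fails, there are $p_j\ne0$ with $\|p_j\|\le j^{-2}$ for which no solution lies within distance $j\|p_j\|$. Put $\sqrt\mu:=j\|p_j\|$ and replace $\delta$ by $\max\{\delta,j^{-2}\}$, so that $\|p_j\|\le\sqrt{\mu\delta}$.

Repeat the proof of Theorem 4.1 with $\xi-p_j$ in place of $\xi$ and with $d_\mu:=0$. Assumption (c) now follows from (4.8). We obtain (4.1) and (4.2) with all $z_i^*=0$ and $\|u\|=1$, a contradiction. △

**Proposition 4.5 (verifying the Fredholm condition).** *Let $q$ be $C^1$, and suppose that*
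$$\big\langle(\nabla_yq(\bar x,\bar y)+H(v))u,u\big\rangle>0\quad\text{for all }v\in M\text{ and }0\ne u\in\ker\nabla_xq(\bar x,\bar y)^*.$$
*Then the Fredholm qualification condition of order $\nu$ holds.*

**Proof.** Consider (4.1) and (4.2) with $z_i^*=0$. Let $\zeta_i$ be the elements of $\partial^2_A\psi$ appearing there, and put $\zeta:=\sum\alpha_i\zeta_i$. Then
$$\nabla_xq^*u=0,\qquad\nabla_yq^*u+H(v)u+\zeta=0,\qquad\zeta_i-\zeta=-(\rho I+H(v))(u_i-u).$$
The last relation gives $\langle\zeta,u\rangle\ge\sum\alpha_i\langle\zeta_i,u_i\rangle\ge0$. The first two then force $u=0$. △

Thus qualified conditions hold at any defect when $\nabla_xq(\bar x,\bar y)$ is surjective. They also hold for convex lower-level programs whose Lagrangian has a positive definite Hessian in $y$ at every multiplier.

## 5 Sharpness of the Necessary Conditions

In all the examples the reference point is the origin. Costs are scalar with the usual order, so $N_+=\mathbb R_+$.

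**Example 5.1 (the chain rule fails at defect one).** Let $\psi=|\cdot|$ and $g(y)=y_1y_2$. Then $A=0$ and $k=1$. Near $((t,0),0)$ with $t>0$, the graph of $\partial(\psi\circ g)$ is $\{(y,p)\mid y_2=p_1=0\}$. Hence $(0,1)\in\partial^2(\psi\circ g)(0,0)(0)$, whereas $H(v)u+A^*\partial^2\psi(0,v)(Au)=\{0\}$ for $u=0$.

The next three examples use $y=(t,s)\in\mathbb R\times\mathbb R^k$ and the constraint
$$(p_0,p)\in\partial(\psi\circ g)(t,s),\qquad g(t,s):=ts,\qquad\psi:=\|\cdot\|_1,\tag{5.1}$$
with parameter $(p_0,p)$. Here $A=0$, $M=[-1,1]^k$, and the defect is $k$. Feasible points with $t>0$ satisfy
$$p/t\in M,\qquad s\in N(p/t;M).\tag{5.2}$$
For $u=(u^t,u^s)$ we have $H(v)u=(\langle v,u^s\rangle,u^tv)$.

**Example 5.2 (one term does not suffice at defect two).** Let $k=2$. For $t\ge0$, let $c$ be the projection of $2p$ onto $tM$, and put
$$R:=\tfrac32\min\{(2\|p\|_\infty-t)^+,t\},\qquad S(t,p):=\{s\mid\|s\|_\infty=t,\ \|s-c\|_1\ge R\}.$$
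Put $S(t,p):=\{0\}$ for $t<0$. For $t>0$, the set $S(t,p)$ is the boundary of the square $tM$ with an open arc of length $2R$ removed. Thus $S$ is continuous in the Hausdorff metric.

Let $d(t,s,p)$ be the $\ell_1$-distance from $s$ to $S(t,p)$. It is continuous, positively homogeneous, and definable by linear inequalities. Hence it is piecewise linear and Lipschitzian.

For $v\in M$, the cone $N(v;M)$ misses $S(1,v)$. This is clear for interior $v$. For boundary $v$, its points with $\|s\|_\infty=1$ satisfy $\|s-c\|_1\le1<R$. By compactness, the distance between the two sets is at least some $\epsilon>0$ independent of $v$. By (5.2), the origin minimizes $f:=d-\epsilon t$ subject to (5.1).

Every Fréchet subgradient $\gamma$ of $d$ satisfies
$$\|(\gamma_t,\gamma_p)\|\le C\|\gamma_s\|.\tag{5.3}$$
Where $d>0$, this holds because $\|\gamma_s\|_\infty\ge1$. Where $d=0$, any change of $(t,p)$ can be matched by a change of $s$, at most $C$ times as large, that keeps $d=0$. This again gives (5.3). The estimate passes to $\partial d(0)$.

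Inclusion (1.2) now reads, for some $\gamma\in\partial d(0)$,
$$u^t=0,\qquad u^s=z^*\gamma_p,\qquad z^*\gamma_s+u^tv=0,\qquad z^*(\gamma_t-\epsilon)+\langle v,u^s\rangle=0.\tag{5.4}$$
If $z^*>0$, then $\gamma=0$ by (5.3), and the last equation fails. Hence $(z^*,u)=0$.

**Example 5.3 (the same failure with linear $f$ and $q$).** Let $f_0(\omega)$, with $\omega=(t,s,p)\in\mathbb R^5$, be the preceding cost. It is linear on the cells of a finite hyperplane arrangement. Choose $e$ parallel to none of these hyperplanes, and put
$$\chi(\omega,\tau):=\int_0^\tau f_0(\omega+\sigma e)\,d\sigma+\frac K2\|(\omega,\tau)\|^2.$$
The line $\omega+\mathbb Re$ crosses each hyperplane at a parameter that is linear in $\omega$. So $\chi$ has a continuous piecewise linear gradient. For large $K$ it is strongly convex, and its conjugate $\chi^*$ is PLQ.

Add a lower-level variable $y'\in\mathbb R^6$ and the equation $(\omega,0)=\nabla\chi^*(y')$ to (5.1), and minimize $y_6'$. The potential $\|ts\|_1+\chi^*(y')$ is fully amenable with defect two, and both $f$ and $q$ are linear. On the feasible set $y_6'=f_0(\omega)$, so the origin is optimal.

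Let $u'$ be the multiplier of the new equation. The $y'$-component of (1.2) is equivalent to $-u'\in z^*\partial\chi_\tau(0)$, where $\chi_\tau=f_0(\omega+\tau e)+K\tau$. The $\omega$-part of $-u'$ thus lies in $z^*\partial f_0(0)$, and the remaining components give (5.4). Again all the multipliers vanish.

**Example 5.4 ($j$ terms do not suffice at defect $4j$).** Choose $\gamma_0,\dots,\gamma_j\in\mathbb R^j$ with zero sum, any $j$ of them linearly independent. Scale them so that $(1+\min_i\langle\gamma_i,a\rangle)^+$ is supported in $(-\frac14,\frac14)^j$, and let $\vartheta$ be its $\mathbb Z^j$-periodic extension. Identify $\mathbb R^{2j}$ with $\mathbb C^j$, and put
$$E(a):=\big(e^{2\pi\mathrm ia_1},\dots,e^{2\pi\mathrm ia_j}\big),\qquad T:=\{(t,tE(a))\mid1\le t\le2,\ a\in\mathbb R^j\}.$$
For $r>0$ define, with $\arg$ taken componentwise,
$$\theta_r(a,t,p):=r\Big[\vartheta\Big(\frac ar-\frac{\arg p}{2\pi}\Big)-4\operatorname{dist}\Big(\frac{(t,p)}r;T\Big)\Big]^+,$$
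$$V_r(a,t):=\big[1-4\operatorname{dist}(t/r;[1,2])\big]^+E(a/r).$$
The function $\theta_r$ is zero near points where a component of $p$ vanishes. Both functions vanish unless $3r/4<t<9r/4$.

Let $\theta^0,V^0$ be their sums over the even powers $r$ of $2$, and let $\theta^1,V^1$ be the sums over the odd powers. Within each sum the supports are disjoint, so $\theta^\iota$ and $tV^\iota$ are Lipschitzian for $\iota=0,1$.

Take (5.1) with $k=4j$ and $p=(p^0,p^1)$. Add parameters $a=(a^0,a^1)\in\mathbb R^{2j}$ and the equation
$$s+p-tV=0,\qquad V:=\big(V^0(a^0,t),V^1(a^1,t)\big)\in M.$$
This fits (1.1) after adding $4j$ lower-level variables on which nothing depends. Minimize
$$f:=2\theta^0(a^0,t,p^0)+2\theta^1(a^1,t,p^1)-t.$$

At a feasible point with $t>0$, (5.2) says that $p/t$ is the projection of $V$ onto $M$, so $p=tV$. Choosing a power $r$ of $2$ with $r\le t\le2r$ gives $f\ge2r-t\ge0$. Clearly $f\ge0$ for $t\le0$ as well, so the origin is optimal.

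Near a point with $t\ne0$, each $\theta^\iota$ either vanishes or has the form $(\min_i\{\langle\gamma_i,a^\iota\rangle+\phi_i(t,p^\iota)\})^+$ with uniformly Lipschitzian $\phi_i$. At $t=0$ its only Fréchet subgradient is zero. Hence all its basic subgradients have the form $\sigma(\gamma_i,b)$ with $\sigma\in[0,1]$ and $\|b\|\le C$. By linear independence, a nonnegative combination of $j$ of them vanishes whenever its $a^\iota$-component does.

Suppose that (4.3) holds with $j$ terms, and put $z^*:=\sum\alpha_iz_i^*$. Its $p_0$-component gives $u^t=0$. The $s$-component then annihilates the multiplier of the added equation. The $a$-component shows that $\theta^0$ and $\theta^1$ contribute nothing. Finally, the $p$-component gives $u^s=0$, and the $t$-component gives $z^*=0$. This violates the nontriviality in Theorem 4.1. Adding unused components to $s$ and $p$ gives the same failure at every defect $k\ge4j$.

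For fully amenable potentials, the least number of terms that always suffices therefore lies between $\lfloor k/4\rfloor+1$ and $\max\{k,1\}$. It equals the upper bound for $k\le2$. We do not determine it for $k\ge3$.

The last example is inspired by Kiselman's study of shadows of convex bodies [8].

**Example 5.5 (the limiting pullback is needed).** For small $\epsilon>0$ and $(s,\tau)\ne0$, define $r>0$ by $s^2r^{-2}+\tau^2r^{-2-2\epsilon}=1$. Put
$$\psi(s,\tau):=\tfrac12s^2+\tfrac12(s+\tau r^{-\epsilon})^2,\qquad\psi(0):=0.$$
Since $\psi(ts,t^{1+\epsilon}\tau)=t^2\psi(s,\tau)$ for $t>0$, this function is $C^1$. Off the origin its Hessian is $D_rPD_r$, where $D_r=\operatorname{diag}(1,r^{-\epsilon})$ and $P$ is a Hessian at a point of the unit circle.

For small $\epsilon$, these matrices $P$ are uniformly close to $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Hence $\psi$ is convex, and $\nabla\psi$ has a Lipschitzian inverse near zero. All the limiting Jacobians of this inverse at zero have the form $\operatorname{diag}(c,0)$ with $c\in[\frac34,\frac54]$. Their convex hull, Clarke's generalized Jacobian, bounds the coderivative of the inverse. Therefore $\eta\in\partial^2\psi(0,0)(\beta)$ implies $\beta=(c\eta_1,0)$ for some such $c$.

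Take $g(y)=(y,0)$, $q=-x$, and $f=x-2y$. The feasible set is the line $x=2y$, so the origin is optimal. Inclusion (1.2) requires $u=z^*$, $\eta_1=2z^*$, and $u=c\eta_1$, which forces $(z^*,u)=0$. Yet $M=\{0\}$ and $k\le1$, so Theorem 4.1 applies with $\nu=1$. Thus $\partial_A^2\psi$ cannot be replaced by $A^*\partial^2\psi A$ for general convex $\psi$, even when $g$ is linear.

## References

[1] L. Adam, R. Henrion, J. Outrata, On M-stationarity conditions in MPECs and the associated qualification conditions, *Math. Program.* 168 (2018), 229–259.

[2] A. Bressan, On the intersection of a Clarke cone with a Boltyanskii cone, *SIAM J. Control Optim.* 45 (2007), 2054–2064.

[3] H. Gfrerer, J. V. Outrata, On computation of limiting coderivatives of the normal-cone mapping to inequality systems and their applications, *Optimization* 65 (2016), 671–700.

[4] H. Gfrerer, J. J. Ye, New sharp necessary optimality conditions for mathematical programs with equilibrium constraints, *Set-Valued Var. Anal.* 28 (2020), 395–426.

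[5] H. Halkin, Implicit functions and optimization problems without continuous differentiability of the data, *SIAM J. Control* 12 (1974), 229–236.

[6] F. Harder, New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints, arXiv:2109.01623.

[7] R. Henrion, J. Outrata, T. Surowiec, On the co-derivative of normal cone mappings to inequality systems, *Nonlinear Anal.* 71 (2009), 1213–1226.

[8] C. O. Kiselman, How smooth is the shadow of a smooth convex body?, *J. London Math. Soc.* 33 (1986), 101–109.

[9] A. C. Lazer, S. Solimini, Nontrivial solutions of operator equations and Morse indices of critical points of min-max type, *Nonlinear Anal.* 12 (1988), 761–775.

[10] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I, II*, Springer, Berlin, 2006.

[11] B. S. Mordukhovich, Multiobjective optimization problems with equilibrium constraints, *Math. Program.* 117 (2009), 331–354.

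[12] B. S. Mordukhovich, J. V. Outrata, Coderivative analysis of quasi-variational inequalities with applications to stability and optimization, *SIAM J. Optim.* 18 (2007), 389–412.

[13] B. S. Mordukhovich, R. T. Rockafellar, Second-order subdifferential calculus with applications to tilt stability in optimization, *SIAM J. Optim.* 22 (2012), 953–986.

[14] R. A. Poliquin, R. T. Rockafellar, Tilt stability of a local minimum, *SIAM J. Optim.* 8 (1998), 287–299.

[15] S. M. Robinson, Generalized equations and their solutions, Part I: Basic theory, *Math. Program. Study* 10 (1979), 128–141.

[16] R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, *Math. Oper. Res.* 1 (1976), 97–116.

[17] R. T. Rockafellar, R. J-B Wets, *Variational Analysis*, Springer, Berlin, 1998.

[18] Q. J. Zhu, Hamiltonian necessary conditions for a multiobjective optimal control problem with endpoint constraints, *SIAM J. Control Optim.* 39 (2000), 97–112.
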